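\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\newcommand{\Pf}{\noindent{\it Proof.}\ }
\renewcommand{\qed}{\hfill$\diamond$\medskip}

\title{\bf Equations of unbounded degree for hidden Markov models with three or more letters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an alphabet with at least three letters and a number $l\ge 52$ of
hidden states. We prove that the Zariski closure of the hidden Markov
model on strings of length $n\ge 6l$ cannot be cut out, even as a set,
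by polynomials of degree less than $(n/3)^{\lfloor l/26\rfloor}$. This
disproves Sch\"onhuth's conjecture that the degree of the invariants
stops increasing at $n=2l$. The bound is witnessed by a strictly
positive distribution for which a certain block of the Hankel matrix has
rank $l$. Every point outside the closure with this rank property is
detected by an invariant of degree $O(n^{l-1})$, so for such points the
optimal exponent is linear in $l$.
\end{abstract}

\section{Introduction}
\label{sec.intro}

A hidden Markov process on $l$ hidden states is determined by its
distribution over strings of length $2l-1$. Longer strings carry no new
information about the process, and it is natural to expect that they do
not require equations of higher degree either. Bray and Morton
\cite{Bray05} computed invariants for short strings. Sch\"onhuth
\cite{Schoenhuth09} proved that, for $n\ge 2l$, membership in the model
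for length $n+1$ reduces to finitely many membership tests for length
$n$. He proposed to extend this lifting theorem to Zariski closures and
ideals. Strengthening conjecture 11.9 of \cite{Bray05}, he conjectured
that the maximum degree $d(n,l)$ of a minimal generator of the ideal of
invariants does not increase for $n\ge 2l$
\cite[conj.~5.4]{Schoenhuth09}.

Later work treated the generic identification of binary-valued processes
\cite{Schoenhuth11}, the ideal for two states, two letters and $n=4$
\cite{Critch13}, and related varieties of matrix product states
\cite{Critch14,CMS19}. For several neighbouring models, degree bounds
independent of $n$ are known. They hold set-theoretically for mixtures
of a fixed number of product distributions \cite{DK14} and for abelian
tree models \cite{DE15}. They hold ideal-theoretically for tensor
trains, whose matrices may vary with time \cite{Hosten26}, and for
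mixtures of a fixed number of i.i.d.\ processes \cite{Sam17}. The latter
are the hidden Markov processes whose transition matrix is the identity.

We will show that hidden Markov models behave differently. For at least
three letters, $l\ge 52$ and $n\ge 6l$,
\[
d(n,l)\ \ge\ (n/3)^{\lfloor l/26\rfloor},
\]
and the same bound holds for set-theoretic equations. Thus the degree is
unbounded in $n$, and no single power of $n$ bounds its growth for all
$l$. The bound also applies to the model without row sum constraints
that was used in \cite{Bray05}. It does not cover binary alphabets.

The proof constructs a line that meets the closure of the model in a
large but finite number of points. These points are limits in which some
eigenvalues of the transition matrix tend to infinity. The ratios of
these eigenvalues do not appear in the limit. However, the emission
matrices commute, and this ties the beginning of the string to its end
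through high powers of the ratios. The resulting equations have many
solutions in roots of unity. Two of our tools are classical: the
recovery of matrices from the Hankel matrix, as in
\cite[alg.~2.8]{Schoenhuth09}, and the use of commutators as
obstructions to approximation, which goes back to Strassen
\cite{Strassen83}.

In sec.~\ref{sec.prelim} we fix notation. In sec.~\ref{sec.line} we
construct the line inside the closure of the finite-dimensional model,
and in sec.~\ref{sec.hmm} we intersect it with the closure of the hidden
Markov model. Sec.~\ref{sec.degree} contains the lower and upper bounds
on the degree.

\section{Preliminaries: String Functions and Limits}
\label{sec.prelim}

\subsection{The Models}

Matrices act on row vectors from the right, so our formulas are the
transposes of those in \cite{Schoenhuth09}. Let $\Sigma$ be a finite
alphabet. A row vector $x$, matrices $A,O_a$ of size $l\times l$ and a
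column vector $y$ define the string function
\begin{equation}
\label{eq.p}
p(a_1\dots a_n)=x\,O_{a_1}AO_{a_2}\cdots AO_{a_n}\,y.
\end{equation}
In the {\em hidden Markov model}, $y=\one$ is the all-ones vector, the
$O_a$ are diagonal, and
\begin{equation}
\label{eq.sums}
A\one=\one,\qquad \sum_{a\in\Sigma}O_a=I.
\end{equation}
As in \cite{Schoenhuth09}, the parameters are complex and $x$ is
arbitrary. We consider three varieties in $\C^{\Sigma^n}$:
\begin{itemize}
\item $X_{n,l}$ is the Zariski closure of the hidden Markov model. The
polynomials vanishing on it are the {\em invariants}.
\item $X^+_{n,l}\supset X_{n,l}$ is the closure obtained when
(\ref{eq.sums}) is dropped. See \cite[sec.~6.4]{Critch13} for the role
of this relaxation in \cite{Bray05}.
\item $X^{\rm fd}_{n,l}\supset X_{n,l}$ is the closure of the {\em
finite-dimensional model}, which consists of the functions
$xT_{a_1}\cdots T_{a_n}y$ with $T_a\in\C^{l\times l}$ and
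$\sum_aT_ay=y$.
\end{itemize}

We introduce a wildcard letter $o$ by $p(uov):=\sum_{a\in\Sigma}p(uav)$.
Let $\Sigma'$ arise from $\Sigma$ by replacing one letter with $o$. The
values $p(w)$, $w\in(\Sigma')^n$, form another system of linear
coordinates on $\C^{\Sigma^n}$. Formula (\ref{eq.p}) remains valid with
$O_o=\sum_aO_a$.

\subsection{Limits}

Let $K=\C((\eps))$ and $K_0=\C[[\eps]]$. A vector or matrix $Y$ over
$K_0$ is called {\em integral}, and $\overline Y$ denotes its {\em
reduction} modulo $\eps$.

\begin{Def}
A {\em realization} is a tuple $(x,A,(O_c)_{c\in\Sigma'},y)$ of size $l$
over $K$ with $O_o=I$. It is {\em commuting} if the $O_c$ commute. It
has the {\em limit} $q\in\C^{\Sigma^n}$ if all its values (\ref{eq.p})
on strings of length $n$ are integral and reduce to those of $q$.
\end{Def}

\begin{Lem}
\label{l.limits}
Let $\Sigma'=\{o,s,t\}$.
\begin{enumerate}
\item[(a)] The limit of a realization with $Ay=y$ lies in
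$X^{\rm fd}_{n,l}$. If the realization is also commuting, the limit lies
in $X_{n,l}$.
\item[(b)] Every point of $X^+_{n,l}$ is the limit of a commuting
realization.
\end{enumerate}
\end{Lem}

\Pf (a) First let all entries be complex numbers. Putting $T_a=O_aA$
shows $p\in X^{\rm fd}_{n,l}$. Every pair of commuting complex matrices
is a limit of simultaneously diagonalizable pairs \cite{MT55}. To show
$p\in X_{n,l}$ in the commuting case, we may therefore assume that
$O_s,O_t$ are diagonal, and also that $y\ne0$. Replacing $(A,y)$ by
$(GAG^{-1},Gy)$ with $G$ arbitrarily close to $I$, we make all entries
of $y$ nonzero. A diagonal change of basis then gives $y=\one$.

By the Nullstellensatz, a polynomial that vanishes on all complex
solutions of a system of equations over $\C$ also vanishes on its
solutions over $K$. Hence the values of a realization as in (a) satisfy
the equations of the respective variety, and so do their reductions.

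(b) For generic parameters of $X^+_{n,l}$ the matrix $O=\sum_aO_a$ is
invertible. Replacing $(O_a,A,\one)$ by $(O_aO^{-1},OA,O\one)$ does not
change (\ref{eq.p}). So $X^+_{n,l}$ lies in the closure of the image of
the polynomial map (\ref{eq.p}) with $O_o=I$, diagonal $O_s,O_t$ and
arbitrary $x,A,y$. Every point in the closure of the image of a
polynomial map is the reduction of the image of a $K$-valued point
\cite[sec.~20.6]{BCS97}.\qed

\subsection{Hankel Matrices}
\label{ssec.hankel}

For strings $u=c_1\dots c_i$ and $v=c'_1\dots c'_k$ put
\[
x_u:=xO_{c_1}A\cdots O_{c_i}A,\qquad y_v:=AO_{c'_1}\cdots AO_{c'_k}y.
\]
If $A$ is invertible, we write $Y^{(j)}:=A^jYA^{-j}$ for any
$l\times l$ matrix $Y$. Then
\begin{equation}
\label{eq.window}
p(u\,c_0\dots c_m\,v)=x_u\,O_{c_0}^{(0)}O_{c_1}^{(1)}\cdots O_{c_m}^{(m)}\,A^my_v.
\end{equation}
Let $u_1,\dots,u_l$ be strings of a common length, and likewise
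$v_1,\dots,v_l$, where $|u_i|+m+1+|v_k|=n$ and $m\ge1$. Let $\bX$ have
the rows $x_{u_i}$ and let $\bY$ have the columns $y_{v_k}$. If $O_o=I$,
then for $0\le j\le m$
\begin{align*}
H&:=[p(u_i\,o^{m+1}\,v_k)]_{i,k}=\bX A^m\bY,\\
H_{j,c}&:=[p(u_i\,o^jc\,o^{m-j}\,v_k)]_{i,k}=\bX A^jO_cA^{m-j}\bY.
\end{align*}
If $H$ is invertible, so are $\bX$ and $A$, and
\begin{equation}
\label{eq.hankel}
H_{j,c}H^{-1}=\bX\,O_c^{(j)}\,\bX^{-1}.
\end{equation}

\begin{Def}
Let $n\ge 2l$. A point $p\in\C^{\Sigma^n}$ has {\em full rank} if the
Hankel block $[p(u\,o^{n-2l}\,v)]_{|u|=|v|=l}$ has rank at least $l$.
\end{Def}

For a distribution, this block is the joint distribution of the first
$l$ and the last $l$ letters. Its rank is the same over $\Sigma$ and
over $\Sigma'$. On each of our three varieties the rank is at most $l$.

\section{A Line in the Finite-Dimensional Model}
\label{sec.line}

In this section and the next,
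\[
\Sigma'=\{o,s,t\},\qquad l\ge52,\qquad M:=\lfloor l/26\rfloor\ge2,\qquad n\ge6l.
\]
We will split the state space as $R\oplus N$ with $\dim N=4M$. The
summand $R$ controls the two ends of the string, and $N$ carries the
large eigenvalues.

\subsection{A Tree of States}

We use a tree with $l-4M$ vertices, arranged in levels $1,\dots,b$.
\begin{itemize}
\item Level 1 consists of two vertices $\tau_1,\tau_2$. Both are joined
to the only vertex $\rho$ of level 2, which has a single child $\rho'$.
\item Every vertex on the levels $3,\dots,b-2$ has one or two children.
\item Level $b-1$ has $5M+1$ vertices. Of these, $\nu_1,\dots,\nu_{4M}$
have one child each, called $\nu_i'$. The other $M+1$ have three
children each, called $r_g',r_g'',r_g$ in this order, for
$1\le g\le M+1$.
\end{itemize}
Such a tree exists. The last two levels have $12M+4$ vertices. Halving
$5M+1$ repeatedly and rounding up reaches a single vertex after
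$\lambda=\lceil\log_2(5M+1)\rceil$ levels, which together have at most
$5M+\lambda-1$ vertices. With levels 1 and 2 this makes at most
$17M+6+\lambda\le22M\le l-4M$ vertices. We reach the exact number by
inserting further levels with one vertex.

Put $b_0=b$ if $n$ is even and $b_0=b-1$ if $n$ is odd. Define $m$ and
$h$ by
\[
n=b_0+(m+1)+b,\qquad m=2h+1.
\]
Since $b\le l-2$ and $n\ge 6l$, we have
\begin{equation}
\label{eq.h}
h\ \ge\ n/3\ \ge\ 2b+4.
\end{equation}

Let $R$ be the space of row vectors whose standard basis is the set of
vertices. Let $R_i$ be the span of the levels $1,\dots,i$. Label
$\tau_i$ by $(0,i)$, label $\rho$ and every first child by $(0,0)$,
every second child by $(0,1)$, and $r_g$ by $(g,0)$. Let $P_s$ and $P_t$
be the diagonal matrices of the first and second entries of the labels,
and let $P_o=I$.

Let $Q$ be the symmetric matrix with entry $-1$ on the edge
$\tau_2\rho$, entry $1$ on all other edges, diagonal entry $1$ at
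$\tau_1,\tau_2$, diagonal entry $\kappa$ at all other vertices, and
zeros elsewhere. Its determinant is a monic polynomial in $\kappa$. We
fix an integer $\kappa$ for which $Q$ is invertible. Note that
\[
\tau_1Q=\tau_1+\rho,\qquad\tau_2Q=\tau_2-\rho,\qquad(\tau_1+\tau_2)Q=\tau_1+\tau_2.
\]

\begin{Lem}
\label{l.tree}
Let $F_i(\xi)$ be the span of all $\xi P_{c_1}QP_{c_2}\cdots QP_{c_i}$.
Then $F_i(\tau_1+\tau_2)=R_i$ for $1\le i\le b$. Moreover,
$F_1(\tau_2-\rho)\subset R_2$ and $F_i(\tau_2-\rho)=R_{i+1}$ for
$2\le i\le b-1$.
\end{Lem}

\Pf We have $F_{i+1}=\sum_cF_iQP_c$. We claim that
$\sum_cR_iQP_c=R_{i+1}$ for $i<b$. For $i=1$ this follows from the
displayed formulas. For $i\ge2$ the left side lies in $R_{i+1}$, and it
contains $R_i$ by induction. If $\nu$ is on level $i$, then $\nu Q$ is
the sum of its children modulo $R_i$. Their labels are affinely
independent, so the $\nu QP_c$ span the children modulo $R_i$. This
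proves the claim.

It remains to note that $F_1(\tau_1+\tau_2)=R_1$ and
$F_1(\tau_2-\rho)=\spann\{\tau_2,\rho\}$, and that
$\rho Q=\tau_1-\tau_2+\kappa\rho+\rho'$ gives
$F_2(\tau_2-\rho)=R_3$.\qed

\subsection{Equations in Roots of Unity}

Let $E=\C^{2M}$ have the standard basis $f_1,\dots,f_M,f'_1,\dots,f'_M$,
and put $f_0=f_1+\dots+f_M$. Define
\begin{align*}
E_g&=\spann\{f_g,f'_g\}\qquad(1\le g\le M),\\
E_{M+1}&=\spann\{f_0,f'_1,\dots,f'_M\},\\
E_{M+2}&=\spann\{f_g-f_1\mid 2\le g\le M\}.
\end{align*}
Then $E=E_1\oplus\dots\oplus E_M=E_{M+1}\oplus E_{M+2}$. Let $D_1$ and
$D_2$ be the operators that act as the scalar $g$ on each summand $E_g$
of the first and of the second decomposition, respectively. An operator
on $E$ is {\em admissible} if it maps each of $E_1,\dots,E_{M+2}$ into
itself, that is, if it commutes with $D_1$ and $D_2$.

Let $z\in\C$. For $1\le g\le M+1$ we define a vector $\beta_g\in E_g$, a
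column vector $\gamma_g$ and an exponent $h_g$.
\begin{itemize}
\item For $g\le M$, let $\beta_g=f_g+f'_g$ and $h_g=h$. Let
$f_g\gamma_g=-1$ and $f'_g\gamma_g=1$, and let $\gamma_g$ vanish on the
other basis vectors.
\item Let $\beta_{M+1}=\beta_1+\dots+\beta_M$ and $h_{M+1}=h+1$. Let
$f_0\gamma_{M+1}=-z$ and $f'_g\gamma_{M+1}=h^g$ for $g\le M$, and let
$\gamma_{M+1}$ vanish on $E_{M+2}$.
\end{itemize}
Finally, put
\[
\cZ:=\Bigl\{\,\sum_{g=1}^Mh^g\zeta_g\ \Bigm|\ \zeta_1^h=\dots=\zeta_M^h=1\Bigr\}.
\]

\begin{Lem}
\label{l.roots}
\begin{enumerate}
\item[(a)] The only subspace of $E$ that contains $\beta_{M+1}$ and is
stable under $D_1$ and $D_2$ is $E$.
\item[(b)] There is an admissible $U\ne0$ with
\begin{equation}
\label{eq.ties}
\beta_gU^{h_g}\gamma_g=0\qquad(1\le g\le M+1)
\end{equation}
if and only if $z\in\cZ$. Every such $U$ is invertible.
\item[(c)] $|\cZ|=h^M$ and $0\notin\cZ$.
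\end{enumerate}
\end{Lem}

\Pf (a) Such a subspace is stable under the projections of both
decompositions. Projecting $\beta_{M+1}$ successively to $E_g$,
$E_{M+2}$ and $E_g$ gives $\beta_g$, $f_g-f_0/M$ and $(1-1/M)f_g$. For
$g=1,\dots,M$ these span $E$.

(b) Let $U$ be admissible. From $f_gU\in E_g$ and
$(f_g-f_1)U\in E_{M+2}$ we get $f_gU=\mu_0f_g$ with a common scalar
$\mu_0$. From $E_g\cap E_{M+1}=\C f'_g$ we get $f'_gU=\mu_gf'_g$.
Conversely, all operators of this form are admissible. Now
(\ref{eq.ties}) reads
\[
\mu_g^h=\mu_0^h\quad(1\le g\le M),\qquad
\sum_{g=1}^Mh^g\mu_g^{h+1}=z\mu_0^{h+1}.
\]
For $U\ne0$ this says that $\mu_0\ne0$, that the $\zeta_g=\mu_g/\mu_0$
are $h$-th roots of unity, and that $z=\sum_gh^g\zeta_g$.

(c) Distinct $h$-th roots of unity have distance at least $4/h$. If $g$
is the last index at which two tuples differ, their sums therefore
differ by at least $4h^{g-1}-2\sum_{1\le i<g}h^i>0$. No sum vanishes,
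because $h^M>\sum_{1\le i<M}h^i$.\qed

\subsection{The Realizations}

Let $N=E\oplus E$, with standard basis $e_1,\dots,e_{4M}$. Put
$D=\diag(D_1,D_2)$ and $D'=\diag(D_2,D_1)$. Given an invertible
admissible $U$, define the matrix $Z$ over $K_0$ by
\[
(v,w)Z=(\eps\,wU,\ v).
\]
Then $Z^2=\eps\diag(U,U)$. In particular, $\overline Z^2=0$ and
$\eps Z^{-1}$ is integral. Furthermore, $Z^{-j}DZ^j$ equals $D$ for even
$j$ and $D'$ for odd $j$.

We define matrices $B,\Gamma:R\to N$ by their rows and $C,\Theta:N\to R$
by their columns. All rows and columns not listed are zero. For
$g\le M$,
\begin{align*}
r_gB&=(\beta_g,0), & r_{M+1}B&=(0,\beta_{M+1}),\\
(v,w)Cr_g^T&=w\gamma_g, & (v,w)Cr_{M+1}^T&=v\gamma_{M+1}.
\end{align*}
For $i\le4M$ and $g\le M+1$,
\begin{align*}
\nu'_i\Gamma&=e_iZD^{-1}, & r'_g\Gamma&=-r_gBD^{-1},\\
\Theta(\nu'_i)^T&=-(D')^{-1}Ze_i^T, & \Theta(r'_g)^T&=-\Theta(r''_g)^T=Cr_g^T.
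\end{align*}
Let $\Delta_s,\Delta_t$ be any $4M\times4M$ matrices with entries in
$\eps^{b+2}K_0$. With respect to $R\oplus N$, put $G_o=I$ and
\[
G_s=\begin{pmatrix}P_s&B\\0&D+\Delta_s\end{pmatrix},\quad
G_t=\begin{pmatrix}P_t&0\\Z^mC&\Delta_t\end{pmatrix},\quad
W=\begin{pmatrix}I&\Gamma\\Z^m\Theta&I\end{pmatrix}.
\]
The realization $\mathcal R(z,U,\Delta)$ is given by
\[
A=\diag(Q,Z^{-1}),\qquad O_c=WG_cW^{-1},\qquad y=(\tau_1+\tau_2,\,0)^T,
\]
with $x=y^T/2$ for even $n$ and $x=(\tau_2-\rho,\,0)$ for odd $n$. It
satisfies $Ay=y$ and $xy=1$.

\begin{Thm}
\label{t.line}
The realization $\mathcal R(z,U,\Delta)$ has the following properties.
\begin{enumerate}
\item[(a)] For $0\le j\le m$ we have $W^{(j)}\in GL_l(K_0)$, and the
matrices $G_c^{(j)}$ and $O_c^{(j)}$ are integral. All their reductions
are independent of $U$ and $\Delta$.
\item[(b)] The vectors $x_u$ with $|u|=b_0$ are integral. Their
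reductions are independent of $z,U,\Delta$ and span $\C^l$. The same
holds for the vectors $A^my_v$ with $|v|=b$.
\item[(c)] The realization has a limit $p_z\in X^{\rm fd}_{n,l}$, which
is independent of $U$ and $\Delta$. The map $z\mapsto p_z$ is affine
with rational coefficients. Every $p_z$ has full rank and satisfies
$p_z(o^n)=1$.
\end{enumerate}
\end{Thm}

\Pf By (\ref{eq.h}) and the formula for $Z^2$, we have for all $j$
\begin{equation}
\label{eq.small}
Z^m\equiv0,\qquad Z^{-j}\Delta_cZ^j\equiv0\pmod{\eps^{b+1}}.
\end{equation}

(a) We compute
\begin{equation}
\label{eq.Wj}
W^{(j)}=\begin{pmatrix}I&Q^j\Gamma Z^j\\Z^{m-j}\Theta Q^{-j}&I\end{pmatrix}
\end{equation}
and, modulo $\eps^{b+1}$,
\begin{equation}
\label{eq.Gj}
G_s^{(j)}\equiv\begin{pmatrix}Q^jP_sQ^{-j}&Q^jBZ^j\\0&Z^{-j}DZ^j\end{pmatrix},\qquad
G_t^{(j)}\equiv\begin{pmatrix}Q^jP_tQ^{-j}&0\\Z^{m-j}CQ^{-j}&0\end{pmatrix}.
\end{equation}
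For $0\le j\le m$ these matrices are integral. Since $\overline Z^2=0$,
at least one off-diagonal block of $W^{(j)}$ reduces to zero, so
$W^{(j)}\in GL_l(K_0)$. As $\overline Z$ does not depend on $U$, part
(a) follows.

(b) We have $P_s\Gamma=P_t\Gamma=0$. Hence, modulo $\eps^{b+1}$,
\begin{equation}
\label{eq.left}
O_c\equiv\begin{pmatrix}P_c&B_c\\0&*\end{pmatrix},\qquad
B_o=B_t=0,\quad B_s=B+\Gamma D.
\end{equation}
By the choice of $\Gamma$, every vertex $\nu$ on a level at most $b-1$
satisfies
\begin{equation}
\label{eq.entry}
\nu B_c=0,\qquad
\nu QB_c=\begin{cases}e_iZ&\text{if $\nu=\nu_i$ and $c=s$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
The product $x_u$ contains at most $b$ factors $A$, and $\eps A$ is
integral. Replacing the $O_c$ by the right sides of (\ref{eq.left})
therefore changes $x_u$ only by an element of $\eps K_0^l$. After this
replacement, lemma \ref{l.tree} and (\ref{eq.entry}) give
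\[
xO_{c_1}A\cdots AO_{c_{b_0-1}}=(\eta,0).
\]
Here $\eta$ is computed from $x$, $Q$ and the $P_c$ alone, and the
vectors $\eta$ that occur span $R_{b-1}$. The last letter $c$ then gives
\[
(\eta,0)AO_cA=(\eta QP_cQ,\ \eta QB_cZ^{-1}).
\]
By (\ref{eq.entry}) this is a complex vector independent of
$z,U,\Delta$. The first components span $R$ by lemma \ref{l.tree}. For
$\eta=\nu_i$ and $c=s$ we obtain $(0,e_i)$, since $\nu_i$ is not
adjacent to any $r_g$. So the reductions of the $x_u$ span $R\oplus N$.

For the other end, let $\Lambda=\diag(I,Z^{-m})$. This matrix commutes
with $A$ and fixes $y$. Using (\ref{eq.small}) and $\Theta P_s=0$, we
find modulo $\eps^{b+1}$
\[
\Lambda O_c\Lambda^{-1}\equiv\begin{pmatrix}P_c&0\\C_c&*\end{pmatrix},\qquad
C_o=0,\quad C_s=-D'\Theta,\quad C_t=C+\Theta P_t.
\]
By the choice of $\Theta$, (\ref{eq.entry}) holds with $C_c^T$ and $Z^T$
in place of $B_c$ and $Z$. Since $Q$ is symmetric, the preceding
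argument applies to the vectors $(\Lambda y_v)^T$. Finally,
$A^my_v=\diag(Q^m,I)\Lambda y_v$.

(c) By (a), (b) and (\ref{eq.window}), the limit exists and does not
depend on $U,\Delta$. It lies in $X^{\rm fd}_{n,l}$ by lemma
\ref{l.limits}, and $p_z(o^n)=xy=1$. By (b), there are strings $u_i,v_k$
of lengths $b_0,b$ for which $\overline H$ is invertible. Padding these
strings with the letter $o$ shows that $p_z$ has full rank.

The parameter $z$ enters only through $C$ and $\Theta$, and it does so
affinely. By (\ref{eq.Wj}) and (\ref{eq.Gj}), the reduction of
$O_c^{(j)}$ is independent of $z$ for $j\le m-2$. For $j=m-1,m$ it is
block lower triangular, and $z$ occurs only in the lower left block, again
affinely. A product of two such matrices has the same form. Hence $p_z$
is affine in $z$. Taking $U=I$ and $\Delta=0$ shows that the
coefficients are rational.\qed

\section{Hidden Markov Models}
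\label{sec.hmm}

\begin{Thm}
\label{t.main}
For $z\in\C$ the following are equivalent:
\[
(i)\ \ z\in\cZ,\qquad(ii)\ \ p_z\in X_{n,l},\qquad(iii)\ \ p_z\in X^+_{n,l}.
\]
In particular, the $p_z$ form a line that meets $X_{n,l}$ in exactly
$h^M$ points.
\end{Thm}

\Pf The implication $(ii)\Rightarrow(iii)$ is trivial. The last sentence
follows from the equivalence and lemma \ref{l.roots}(c), since the
equivalence shows that $z\mapsto p_z$ is not constant.

``$(i)\Rightarrow(ii)$'': Choose $U$ as in lemma \ref{l.roots}(b). By
lemma \ref{l.limits}(a) it suffices to find $\Delta_s,\Delta_t$ for
which $G_s$ and $G_t$ commute. Identify the $g$-eigenspace of $D$ with
$E_g$. We have
\[
(v,w)Z^m=(\eps^{h+1}wU^{h+1},\ \eps^hvU^h).
\]
For $\Delta=0$, the pair $(G_s,G_t)$ is therefore a direct sum of pairs
of scalar matrices and of the pairs
\[
gI+\begin{pmatrix}0&\beta_g\\0&0\end{pmatrix},\qquad
\begin{pmatrix}0&0\\\gamma&0\end{pmatrix},\qquad
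\gamma:=\eps^{h_g}U^{h_g}\gamma_g,
\]
on $\C r_g\oplus E_g$ for $1\le g\le M+1$. Here $\beta_g\gamma=0$ by
(\ref{eq.ties}). On $E_g$, choose a complex column $\alpha_0$ and a
complex row $\omega_0$ with $\omega_0\alpha_0=1$. Put
$\alpha=\eps^{b+2}\alpha_0$ and $\omega=\eps^{-b-2}\omega_0$. Let
$\Delta_s=\alpha\beta_g$ and $\Delta_t=-\gamma\omega$ on $E_g$, and let
both vanish on $E_{M+2}$. By (\ref{eq.h}) their entries lie in
$\eps^{b+2}K_0$. The pair becomes
\[
gI+\begin{pmatrix}1\\\alpha\end{pmatrix}\begin{pmatrix}0&\beta_g\end{pmatrix},\qquad
\begin{pmatrix}0\\\gamma\end{pmatrix}\begin{pmatrix}1&-\omega\end{pmatrix}.
\]
Both products of the two rank one matrices vanish, because
$\beta_g\gamma=0$ and $\omega\alpha=1$. Hence $G_s$ and $G_t$ commute.

``$(iii)\Rightarrow(i)$'': From now on $A,O_c,G_c,W$ refer to
$\mathcal R(z,I,0)$. By lemma \ref{l.limits}(b), $p_z$ is also the limit
of a commuting realization, whose data we mark with a tilde. We will
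extract from it a nonzero admissible solution of (\ref{eq.ties}).

By theorem \ref{t.line}(b), choose strings $u_i,v_k$ of lengths $b_0,b$
such that $\bX$ and $A^m\bY$ lie in $GL_l(K_0)$. The two realizations
have the same limit. So $\tilde H$ and $\tilde H_{j,c}$ are integral and
have the same reductions as $H$ and $H_{j,c}$. Thus
$\tilde H\in GL_l(K_0)$, and $\tilde\bX,\tilde A$ are invertible over
$K$. After a change of basis we may assume $\tilde\bX=\bX$. By
(\ref{eq.hankel}), the matrices
$\tilde O_c^{(j)}:=\tilde A^j\tilde O_c\tilde A^{-j}$ are integral and
\begin{equation}
\label{eq.same}
\tilde O_c^{(j)}\equiv O_c^{(j)}\pmod\eps\qquad(0\le j\le m).
\end{equation}
The following lemma will determine the leading term of $\tilde A^{-1}$.

\begin{Lem}
\label{l.shift}
The complex matrices $Y$ that satisfy
$\overline{O_c^{(j)}}\,Y=Y\,\overline{O_c^{(j+1)}}$ for all $c$ and all
$0\le j<m$ are the multiples of $J_0:=\diag(Q^{-1},\overline Z)$.
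\end{Lem}

\noindent{\bf Proof of lemma \ref{l.shift}}: The matrix $J_0$ is a
solution, since it is the reduction of $A^{-1}$. Let $Y$ be any
solution. For $2\le j\le m-2$,
\[
\overline{O_s^{(j)}}=\diag(Q^jP_sQ^{-j},\,Z^{-j}DZ^j),\qquad
\overline{O_t^{(j)}}=\diag(Q^jP_tQ^{-j},\,0).
\]
The equations for $Y$ extend to polynomials in these matrices and to
products over consecutive $j$. Now $\Pi:=P_t(P_t-I)/2$ equals
$\tau_2^T\tau_2$. By lemma \ref{l.tree} and the symmetry of $Q$, the
products
\[
P_{c_1}Q\cdots P_{c_{b-1}}Q\;\Pi\;QP_{c'_1}\cdots QP_{c'_{b-1}}
\]
span all operators on $R$. Form the corresponding products over
$j=2,\dots,2b$, noting that $2b+1\le m-2$. Their middle factor vanishes
on $N$. We obtain
\[
\diag(F,0)\,Y=Y\diag(QFQ^{-1},0)\quad\text{for all operators $F$ on $R$.}
\]
Hence $Y$ is block diagonal and its first block is a multiple of
$Q^{-1}$. Subtracting a multiple of $J_0$, we may assume
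$Y=\diag(0,Y_N)$.

The equations for $c=s$ and $j=2,3$ give $DY_N=Y_ND'$ and $D'Y_N=Y_ND$.
So the kernel of $Y_N$ is stable under $D$ and $D'$. The equation for
$c=s$ and $j=0$ gives $(B+\overline\Gamma D)Y_N=0$, by (\ref{eq.left}).
Its rows at the $r_g$ show that the kernel contains all $r_gB$, and thus
$(\beta_{M+1},0)$ and $(0,\beta_{M+1})$. Lemma \ref{l.roots}(a) yields
$Y_N=0$.\qed

Multiply $\tilde A^{-1}$ by a scalar so that it becomes integral with
nonzero reduction. By (\ref{eq.same}), lemma \ref{l.shift} applies to
this reduction. Hence some scalar multiple $J$ of $\tilde A^{-1}$ is
integral with $\overline J=J_0$. Put
\[
\phi_j:=(W^{(j)})^{-1}JW^{(j+1)}\quad(0\le j<m)
\]
and, for $0\le j\le m$,
\[
S_j:=(W^{(j)})^{-1}\tilde O_s^{(j)}W^{(j)},\qquad
T_j:=(W^{(j)})^{-1}\tilde O_t^{(j)}W^{(j)}.
\]
These matrices are integral and satisfy the exact equations
\begin{equation}
\label{eq.exact}
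S_jT_j=T_jS_j,\qquad S_j\phi_j=\phi_jS_{j+1},\qquad T_j\phi_j=\phi_jT_{j+1}.
\end{equation}
The reductions of $S_j$ and $T_j$ are those of the matrices in
(\ref{eq.Gj}). Moreover $\overline{\phi_j}=J_0$, because
$(W^{(j)})^{-1}A^{-1}W^{(j+1)}=A^{-1}$.

We write vectors of $R\oplus E\oplus E$ as triples, so that
$(\xi,v,w)J_0=(\xi Q^{-1},0,v)$. The next lemma describes how the
$\phi_j$ act on vectors that $J_0$ annihilates.

\begin{Lem}
\label{l.schur}
There are an integer $e\ge1$ and an operator $V\ne0$ on $E$, both
independent of $j$, with the following property. Let $\eta,\vartheta$ be
integral vectors with $\overline\eta=(0,0,w)$ and
$\eta\phi_j=\eps^i\vartheta$, where $0\le i\le e$. Then the middle
component of $\overline\vartheta$ is $0$ if $i<e$, and it is $wV$ if
$i=e$.
\end{Lem}

\noindent{\bf Proof of lemma \ref{l.schur}}: We first prove this for $J$
in place of $\phi_j$. Split the rows of $J$ into the first two
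components and the third. Split the columns into the two outer
components and the middle one. In the resulting block form, $J_{11}$ is
invertible over $K_0$, and $J_{12},J_{21},J_{22}$ reduce to zero. Since
$J$ is invertible over $K$, its Schur complement has the form
\[
J_{22}-J_{21}J_{11}^{-1}J_{12}=\eps^e\hat V,
\]
where $e\ge1$ and $\hat V$ is integral with reduction $V\ne0$. Split
$\eta=(\eta_1,\eta_2)$ and $\vartheta=(\vartheta_1,\vartheta_2)$
accordingly. Eliminating $\eta_1$ from $\eta J=\eps^i\vartheta$ gives
\[
\vartheta_2=\vartheta_1J_{11}^{-1}J_{12}+\eps^{e-i}\eta_2\hat V,
\]
which proves the claim for $J$. Now $(v,w)\overline Z=(0,v)$. By
(\ref{eq.Wj}), for $0\le j<m$ the reduction of $W^{(j)}$ fixes
$(0,0,w)$, and the reduction of $W^{(j+1)}$ preserves middle components.
So the claim passes from $J$ to $\phi_j$.\qed

\noindent{\bf Proof of theorem \ref{t.main} (cont.)}: We will show that
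$V$ is admissible and solves (\ref{eq.ties}). Fix
$g\in\{1,\dots,M+2\}$. Let $N_j\subset N$ be the $g$-eigenspace of
$Z^{-j}DZ^j$. It is a copy of $E_g$, lying alternately in the two
summands of $N=E\oplus E$, and we identify it with $E_g$. It lies in the
second summand for odd $j$ if $g\le M$, and for even $j$ if $g>M$.

\smallskip
{\em Step 1: lifting the spaces $N_j$.} The $S_j$ are similar over $K$,
so they have a common characteristic polynomial. By Hensel's lemma there
is one polynomial $\pi$ over $K_0$ such that every $\pi(S_j)$ is
idempotent and reduces to the spectral projection of $\overline{S_j}$
for the eigenvalue $g$. Its image $L_j$ is a direct summand of $K_0^l$.
By (\ref{eq.exact}), $L_j$ is stable under $S_j$ and $T_j$, and
$L_j\phi_j\subset L_{j+1}$. Formula (\ref{eq.Gj}) shows that $L_j$
reduces to $N_j$ if $g=M+2$. For $g\le M+1$ it reduces to
$\C\,r_gQ^{-j}\oplus N_j$, because $r_gB\overline Z^j\in N_j$.

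For $g=M+2$ put $L'_j=L_j$. For $g\le M+1$, choose $\xi_0\in L_0$ with
reduction $r_g$, and put $\xi_{j+1}=\xi_j\phi_j$. Then $\xi_j$ reduces
to $r_gQ^{-j}$. Choose an integral column $\psi_m$ with reduction
$(r_gQ^m,0)^T$ and $\xi_m\psi_m=1$, and put $\psi_j=\phi_j\psi_{j+1}$.
Then $\psi_j$ reduces to $(r_gQ^j,0)^T$, and $\xi_j\psi_j=1$. Hence
\[
L_j=K_0\xi_j\oplus L'_j,\qquad L'_j:=\{\eta\in L_j\mid\eta\psi_j=0\}.
\]
For every $g$, the module $L'_j$ is now a direct summand of $K_0^l$ with
reduction $N_j$, and $L'_j\phi_j\subset L'_{j+1}$.

\smallskip
{\em Step 2: the maps $L'_j\to L'_{j+1}$.} If $N_j$ lies in the first
summand of $N$, then the restriction of $\phi_j$ to $L'_j$ reduces to
the identity of $E_g$.

Suppose that $N_j$ lies in the second summand. Let $\eta\in L'_j$ with
$\overline\eta=(0,0,w)$. Write $\eta\phi_j=\eps^i\vartheta$ with
$\vartheta$ integral and $i\le e$ as large as possible. Since $L'_{j+1}$
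is a direct summand, it contains $\vartheta$. So
$\overline\vartheta\in N_{j+1}$ has only a middle component. If $i<e$,
lemma \ref{l.schur} gives $\overline\vartheta=0$, contrary to the choice
of $i$. Hence $i=e$ and $\overline\vartheta=(0,wV,0)$. Thus
$E_gV\subset E_g$, and the restriction of $\phi_j$ to $L'_j$ is $\eps^e$
times a map that reduces to $V|_{E_g}$. As $g$ was arbitrary, $V$ is
admissible.

Now let $g\le M+1$. Among $j=0,\dots,2h$, the second case occurs exactly
$h_g$ times. Therefore the restriction of
$\Phi:=\phi_0\cdots\phi_{m-1}$ to $L'_0$ is $\eps^{eh_g}$ times a map
$L'_0\to L'_m$ that reduces to $V^{h_g}|_{E_g}$.

\smallskip
{\em Step 3: the commutator.} For $g\le M+1$ write
\[
\xi_0S_0=\sigma_s\xi_0+\eta_s,\qquad\xi_0T_0=\sigma_t\xi_0+\eta_t
\]
with $\sigma_s,\sigma_t\in K_0$ and $\eta_s,\eta_t\in L'_0$. By
(\ref{eq.Gj}), $\eta_s$ reduces to $\beta_g\in N_0$ and $\eta_t$ reduces
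to $0$. In the equation $\xi_0S_0T_0\psi_0=\xi_0T_0S_0\psi_0$ the terms
$\sigma_s\sigma_t$ cancel, which leaves
$\eta_sT_0\psi_0=\eta_tS_0\psi_0$. By $\psi_0=\Phi\psi_m$ and
(\ref{eq.exact}), this is
\[
(\eta_s\Phi)\,T_m\psi_m=(\eta_t\Phi)\,S_m\psi_m.
\]
Divide by $\eps^{eh_g}$ and reduce. The right side becomes $0$. By
(\ref{eq.Gj}), the $N$-component of $\overline{T_m\psi_m}$ is $Cr_g^T$,
which acts on $N_m$ as $\gamma_g$. So the left side becomes
$\beta_gV^{h_g}\gamma_g$. Hence $V$ solves (\ref{eq.ties}), and lemma
\ref{l.roots}(b) gives $z\in\cZ$.\qed

\section{Degree of Invariants}
\label{sec.degree}

We return to an arbitrary alphabet. Let $\delta(n,l)$ be the least
integer such that the invariants of at most this degree have the common
zero set $X_{n,l}$. Clearly $d(n,l)\ge\delta(n,l)$.

\subsection{Lower Bound}

\begin{Thm}
\label{t.lower}
Let $|\Sigma|\ge3$, $l\ge52$ and $n\ge6l$. Then there is a strictly
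positive probability distribution $q$ on $\Sigma^n$, with rational
values, such that
\begin{enumerate}
\item[(a)] every invariant of $X_{n,l}$ of degree less than
$(n/3)^{\lfloor l/26\rfloor}$ vanishes at $q$,
\item[(b)] $q\notin X^+_{n,l}$, and in particular $q\notin X_{n,l}$,
\item[(c)] $q$ has full rank and lies in $X^{\rm fd}_{n,l}$.
\end{enumerate}
Consequently,
\[
d(n,l)\ \ge\ \delta(n,l)\ \ge\ (n/3)^{\lfloor l/26\rfloor},
\]
and the same bound holds for set-theoretic equations of $X^+_{n,l}$.
\end{Thm}

\Pf Choose three letters of $\Sigma$ and extend $p_z$ by zero to the
strings that contain any other letter. This extension maps each of our
three varieties for three letters into its counterpart for $\Sigma$.
Merging all other letters with one of the three is a linear left
inverse, which maps each variety back into its counterpart. So theorem
\ref{t.line}(c) and theorem \ref{t.main} remain valid over $\Sigma$.

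For $\theta\ne0$, let $\Psi_\theta$ be the $n$-th tensor power of
$\theta I+(1-\theta)|\Sigma|^{-1}\one\one^T$. It replaces $O_a$ by
$\theta O_a+(1-\theta)|\Sigma|^{-1}\sum_{a'}O_{a'}$, acts likewise on
the $T_a$, and has the inverse $\Psi_{1/\theta}$. Hence it preserves
the three varieties, their complements, the total mass and the property
of full rank. As $\theta\to0$, the point $\Psi_\theta(p_0)$ tends to the
uniform distribution. For a small rational $\theta>0$, the point
$q:=\Psi_\theta(p_0)$ is therefore a strictly positive rational
distribution. It satisfies (c), and it satisfies (b) because
$0\notin\cZ$.

Let $F$ be an invariant of degree less than $h^M$. The polynomial
$z\mapsto F(\Psi_\theta(p_z))$ has degree less than $h^M$ and vanishes
at the $h^M$ points of $\cZ$. So it is zero, and $F(q)=0$. Since
$h\ge n/3$, this proves (a).\qed

By (c), equations of this degree are still needed if all equations of
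the finite-dimensional model are given.

\begin{Cor}
Let $|\Sigma|\ge3$ and $l\ge52$. Then $d(n,l)\to\infty$ as
$n\to\infty$, so conjecture 5.4 of \cite{Schoenhuth09} is false.
Moreover, the lifting rule for Zariski closures,
\[
p\in X_{n+1,l}\quad\Longleftrightarrow\quad
\begin{cases}
(p(av))_{v\in\Sigma^n}\in X_{n,l}\quad\text{for all }a\in\Sigma,\\
(p(vo))_{v\in\Sigma^n}\in X_{n,l},
\end{cases}
\]
proposed in \cite[rem.~4.3]{Schoenhuth09}, fails for infinitely many
$n$.
\end{Cor}

\Pf The first claim is immediate. If the rule holds for $n$, then linear
substitutions in equations for $X_{n,l}$ give equations for $X_{n+1,l}$,
so $\delta(n+1,l)\le\delta(n,l)$. By theorem \ref{t.lower} this cannot
hold for all large $n$.\qed

\subsection{Upper Bounds}

The growth is polynomial in $n$. For points of full rank, the exponent
in theorem \ref{t.lower} is optimal up to a constant factor.

\begin{Thm}
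\label{t.upper}
Let $l\ge2$ and $n\ge2l+2$. There is a constant $C_0$, depending only on
$l$ and $|\Sigma|$, such that
\begin{enumerate}
\item[(a)] $\delta(n,l)\le C_0\,n^{l(l+|\Sigma|-1)}$,
\item[(b)] for every $q\notin X_{n,l}$ of full rank, some invariant of
degree at most $C_0\,n^{l-1}$ does not vanish at $q$.
\end{enumerate}
\end{Thm}

\Pf We use a standard estimate. Let $Y$ be the closure of the image of a
polynomial map in $k$ variables. Suppose that the map has degree at most
$n$ in each of $r$ variables, and at most $c\ge1$ in each of the others.
Then $Y$ is cut out by polynomials of degree at most $k!\,c^kn^r$.

Indeed, by the Jacobian criterion we can fix all but $e=\dim Y$ of the
variables without changing $Y$. The restrictions to $Y$ of the
polynomials of degree at most $i$ then span a space of dimension at most
$(ni+1)^{r'}(ci+1)^{e-r'}$, for some $r'\le r$. Comparison with the
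Hilbert polynomial gives $\deg Y\le e!\,c^en^r$. Finally, an irreducible
affine variety $Y$ is cut out by polynomials of degree at most $\deg Y$
\cite[prop.~3]{Heintz83}.

(a) The model has $l(l+|\Sigma|-1)$ free parameters, and (\ref{eq.p})
has degree at most $n$ in each of them.

(b) Put $m=n-2l-1$. Choose strings $u_i,v_k$ of length $l$ such that the
matrix $H$ of sec.~\ref{ssec.hankel} is invertible at $q$. Let ${\rm pr}$
be the projection onto the coordinates $p(uwv)$ with $|u|=|v|=l$ in
which $w$ has at most one letter other than $o$. By (\ref{eq.window})
and (\ref{eq.hankel}), the points of the model with $\det H\ne0$ satisfy
\begin{multline}
\label{eq.recover}
p(u\,c_0\dots c_m\,v)=\\
\bigl(p(uo^{m+1}v_k)\bigr)_k\,H^{-1}\,
(H_{0,c_0}H^{-1})\cdots(H_{m,c_m}H^{-1})\,
\bigl(p(u_io^{m+1}v)\bigr)_i^T
\end{multline}
for all $|u|=|v|=l$ and all $c_0,\dots,c_m$. Multiplying by
$(\det H)^{m+3}$ turns these equations into invariants of degree at most
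$ln$. We may assume that they vanish at $q$.

The right side of (\ref{eq.recover}) depends only on ${\rm pr}(p)$, and
it is continuous where $\det H\ne0$. If ${\rm pr}(q)$ were a limit of
projections of points of the model, these points would therefore
converge to $q$. Since $q\notin X_{n,l}$, the point ${\rm pr}(q)$ is not
in the closure $Y$ of the projected model. (For the image of a
polynomial map, the Euclidean and the Zariski closure agree.)

It remains to cut out $Y$. A generic transition matrix has the form
$A=G\diag(1,\lambda_2,\dots,\lambda_l)G^{-1}$, where $G$ has first
column $\one$. Each coordinate of ${\rm pr}(p)$ equals
\[
xA^{i_0}O_{a_1}A^{i_1}\cdots O_{a_j}A^{i_j}\one,\qquad
j\le2l+1,\quad i_0+\dots+i_j=n-1.
\]
After we replace $x$ by $(\det G)^{2l+2}x$, this is a polynomial in the
parameters. It has degree at most $n$ in each of
$\lambda_2,\dots,\lambda_l$, and its degree in each of the other
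parameters is bounded in terms of $l$. The estimate above applies with
$r=l-1$.\qed

\section{Open Questions}

\begin{enumerate}
\item Is $\delta(n,l)$ bounded in $n$ for binary alphabets? The same
question is open here for $X^{\rm fd}_{n,l}$ over any alphabet. Our
argument needs two commuting emission matrices besides the identity.
\item What is the least $l$ for which $\delta(n,l)$ is unbounded? We
have not optimized the constants $52$ and $26$.
\item Does an upper bound with exponent linear in $l$ hold without the
assumption of full rank?
\end{enumerate}

\end{document}
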